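# A Sharp Threshold for Accurate Knot Selection When the *m*th Derivative Does Not Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knot relocation aims to find the least squares knots of a regression spline, and through them the optimal knots of the regression function. We study both aims when the number of knots $k$ grows with the sample size $n$. The splines have order $m\ge4$, the design is equally spaced, the errors are Gaussian, and the regression function is smooth with a nonvanishing $m$th derivative. In the range $k=o(n^{1/(2m+1)})$, the least squares knots locate the optimal knots to within a vanishing fraction of their spacing if and only if $k=o(n^{1/(2m+4)})$. Below this threshold, the knot errors have an explicit Gaussian process limit. Moreover, with probability tending to 1, every knot sequence of bounded mesh ratio that relocation cannot improve is the global least squares solution. At the threshold, the errors converge to the minimizer of a randomly forced action functional, and with probability bounded away from 0, relocation has stopping points that are not globally optimal. For cubic splines the threshold is $n^{1/12}$.

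KEY WORDS: Free-knot spline; Gaussian quadrature; Knot confounding; Knot relocation; Phase transition; Total positivity.

## 1. INTRODUCTION

Suppose that we observe
$$y_j=f(j/n)+\epsilon_j,\qquad j=1,\dots,n,\tag{1}$$
where the $\epsilon_j$ are independent $N(0,\sigma^2)$ with $\sigma>0$ fixed. We fit a spline of order $m$ whose $k$ knots are chosen from the data. The fitting criterion is not convex in the knots, so in practice they are placed one at a time, as in Friedman (1991).

Zhou and Shen (2001) observed that such searches are misled by the dependence among knots, which they called knot confounding. Their remedy was to relocate existing knots as new ones are added. Their simulations favored this scheme, but they left open whether it reaches the globally optimal knots. There are two questions here. Does relocation find the knots that minimize the residual sum of squares? And are those knots close to the best knots for $f$?

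Earlier work addresses neighboring questions. Feder (1975) developed distribution theory for segmented regression with a fixed number of pieces. Stone and Huang (2002) and Shen, Han, and Han (2020) let $k$ grow, but bounded the error of the fitted curve and not that of its knots. Without noise, Barrow and Smith (1978) found the asymptotic error of the best spline. Barrow, Chui, Smith, and Ward (1978) proved that the best linear spline is unique for large $k$ when $f''>0$, and Chow (1982) treated discontinuous piecewise polynomials. Jupp (1978) described stationary points caused by coalescing knots. Zimmermann, Balakin, Grillo, and Loho (2026) excluded spurious local minima from the population loss of certain planar ReLU networks. We know of no limit law for the knots, and no proof that relocation is globally optimal, with noisy data and growing $k$.

Let $m\ge4$, and let $f$ be smooth with $f^{(m)}$ nowhere zero. We show that both questions are governed by $k^{2m+4}/n$.

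1. If $k^{2m+4}/n\to0$, then the least squares knots are accurate and asymptotically Gaussian. With probability tending to 1, they are the only stopping point of relocation among knot sequences of bounded mesh ratio.
2. If $k^{2m+4}/n$ has a positive finite limit, then the errors are comparable to the knot spacing, and we identify their limit law. Suboptimal stopping points exist with probability bounded away from 0.
3. If $k^{2m+4}/n\to\infty$ and $k^{2m+1}/n\to0$, then even an exhaustive least squares search fails to select the knots accurately.

Section 2 gives the setting, and Section 3 explains the ideas. Section 4 treats the accuracy of the least squares knots, and Section 5 treats relocation. Section 6 concludes, and the Appendix contains the proofs.

## 2. SPLINE REGRESSION AND OPTIMAL KNOTS

The following condition is assumed throughout.

**Condition A.** The order $m\ge4$ is fixed, $f\in C^\infty[0,1]$, and $f^{(m)}$ has no zero in $[0,1]$.

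A knot sequence is any $\mathbf t=(0=t_0<t_1<\dots<t_k<t_{k+1}=1)$. Let $S(\mathbf t)$ be the span of the polynomials of degree below $m$ and the functions $(x-t_i)_+^{m-1}$. Put
$$E(\mathbf t)=\min_{s\in S(\mathbf t)}\int_0^1(f-s)^2,\qquad \mathrm{RSS}(\mathbf t)=\min_{s\in S(\mathbf t)}\frac1n\sum_{j=1}^n\{y_j-s(j/n)\}^2 .$$
The *optimal knots* $\mathbf t^*$ minimize $E$, with minimum $E_k$. The *least squares knots* $\hat{\mathbf t}$ minimize RSS.

We call $\mathbf t$ *stable* if RSS cannot be reduced by moving a single knot $t_i$ to another point of $(t_{i-1},t_{i+1})$. Thus the stable sequences are the stopping points of relocation. We call $\mathbf t$ *$\Lambda$-regular* if all its gaps $t_{i+1}-t_i$ lie in $[1/(\Lambda k),\Lambda/k]$.

Let $\rho$ be the probability density proportional to $|f^{(m)}|^{2/(2m+1)}$, and let $\Phi$ be its distribution function. Barrow and Smith (1978) showed that $k^{2m}E_k\to\Xi$, where
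$$\Xi=\bar b\Big(\int_0^1|f^{(m)}|^{2/(2m+1)}\Big)^{2m+1},\qquad \bar b=\frac{2\zeta(2m)}{(2\pi)^{2m}},$$
and $\zeta$ is the Riemann zeta function.

We measure knot errors in units of the local spacing. Let $\phi_{\mathbf t}$ be the piecewise linear function on $[0,1]$ with
$$\phi_{\mathbf t}\Big(\frac i{k+1}\Big)=k\rho(t_i^*)(t_i-t_i^*),\qquad i=0,\dots,k+1 .$$
The effective noise level is
$$\theta_n=\frac{\sigma k^2}{\sqrt{nE_k}}\sim\frac{\sigma}{\sqrt\Xi}\Big(\frac{k^{2m+4}}n\Big)^{1/2}.\tag{2}$$

## 3. IDEAS BEHIND THE THRESHOLD

This section is heuristic, and the proofs do not rely on it.

### 3.1 Knot Confounding

The approximation error depends mainly on the gaps between knots. If all knots move together by about one spacing, tapering to zero at the ends, then each gap changes by a fraction of order $1/k$. Such a movement costs little:
$$E(\mathbf t)-E_k\approx m(2m+1)\,k^{-2}E_k\int_0^1(\phi_{\mathbf t}')^2 .$$

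### 3.2 The Effect of Noise

The residual of the best spline oscillates once per gap. A collective movement changes the phase of this oscillation everywhere. The cross product of residual and noise therefore changes by an amount of order $\sigma(E_k/n)^{1/2}$. The ratio of this change to the cost $k^{-2}E_k$ is $\theta_n$.

The same balance appears in the physics of weakly pinned elastic chains (Fukuyama and Lee 1978). The main work is to show that spline knots, which all interact through the smoothness constraints, behave like such a chain.

## 4. ACCURACY OF THE LEAST SQUARES KNOTS

### 4.1 The Cost of Moving Knots

**Theorem 1.** There are constants $k_0$, $\Lambda_0$, and $c>0$, depending only on $m$ and $f$, with the following property. For $k\ge k_0$, the optimal knots exist, are unique, and are $\Lambda_0$-regular, and every knot sequence satisfies
$$E(\mathbf t)-E_k\ge c\,k^{-2m-2}\min\Big\{k,\int_0^1(\phi'_{\mathbf t})^2\Big\}.$$

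The inequality places no restriction on $\mathbf t$. This allows us to study the unrestricted least squares knots.

### 4.2 Limit Laws

Let $H_0^1$ be the space of functions on $[0,1]$ that vanish at both ends and have a square integrable derivative. Let $W$ be the centered Gaussian process on $H^1_0$ with
$$\operatorname{cov}\{W(\phi),W(\psi)\}=\int_0^1\kappa(\phi-\psi),\qquad \kappa(z)=\frac1{\zeta(2m)}\sum_{l\ge1}\frac{\cos 2\pi lz}{l^{2m}} .$$
In terms of independent Brownian motions $B_l,\tilde B_l$,
$$W(\phi)=\zeta(2m)^{-1/2}\sum_{l\ge1}l^{-m}\int_0^1\{\cos(2\pi l\phi)\,dB_l+\sin(2\pi l\phi)\,d\tilde B_l\}.\tag{3}$$
We take the version that is continuous in the supremum norm on each ball of $H_0^1$.

**Theorem 2.** Let $k\to\infty$ and $\theta_n\to\theta<\infty$. Then least squares knots exist with probability tending to 1. For any measurable choice of them, the following limits hold in distribution in $C[0,1]$.

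(a) If $\theta=0$, then, with $B$ a Brownian motion,
$$\frac{\phi_{\hat{\mathbf t}}(s)}{\theta_n}\ \Rightarrow\ \frac{2\pi}{m(2m+1)}\Big\{\frac{\zeta(2m-2)}{\zeta(2m)}\Big\}^{1/2}\int_0^1\{\min(s,v)-sv\}\,dB(v).$$

(b) If $\theta>0$, then $\phi_{\hat{\mathbf t}}$ converges to the almost surely unique minimizer over $H_0^1$ of
$$m(2m+1)\int_0^1(\phi')^2+2\theta\,W(\phi).\tag{4}$$

In case (a) the knot errors have order $k^{m+1}/\sqrt n$. They remain positively correlated across the whole interval, so knot confounding is not confined to neighboring knots. For cubic splines the limit has standard deviation $\sqrt{10/3}\,s(1-s)/18$. The functional (4) has the form of the action in the randomly forced Burgers equation (E, Khanin, Mazel, and Sinai 2000).

### 4.3 Beyond the Threshold

**Theorem 3.** There is a $\delta>0$ with the following property. If $\theta_n\to\infty$ and $k^{2m+1}/n\to0$, then with probability tending to 1 no minimizer of RSS satisfies $\max_i|t_i-t_i^*|\le\delta/k$.

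Say that knot selection is *accurate* if $\hat{\mathbf t}$ exists with probability tending to 1 and $\max_i|\hat t_i-t_i^*|=o_P(1/k)$.

**Corollary 1.** Let $k\to\infty$ and $k^{2m+1}/n\to0$. Then knot selection is accurate if and only if $k^{2m+4}/n\to0$.

This follows from Theorems 2 and 3 along subsequences. The minimizer of (4) is nonzero with positive probability, because $W(\phi)-W(0)$ is a nondegenerate normal variable for each $\phi\ne0$.

## 5. GLOBAL OPTIMALITY OF KNOT RELOCATION

Consider the following idealized form of the scheme of Zhou and Shen (2001).

*Step 1 (Initialization).* Start from the least squares knots for a fixed, sufficiently large number $k_1$ of knots. This number depends on $m$ and $f$ but not on $n$.

*Step 2 (Addition).* Add the knot that reduces RSS the most.

*Step 3 (Relocation).* Pass to any stable sequence whose RSS is no larger. Return to step 2 unless there are $k$ knots.

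**Theorem 4.** Let $k\to\infty$ and $k^{2m+4}/n\to0$, and fix $\Lambda\ge\Lambda_0$. With probability tending to 1:

(a) there is exactly one stable $\Lambda$-regular sequence of $k$ knots, and it is the unique global minimizer of RSS;

(b) the scheme returns this sequence, however the choices in step 3 are made.

Part (a) does not assume that the sequence is near $\mathbf t^*$. Part (b) imposes no regularity constraint on the search. The next result shows that the growth condition in part (a) cannot be weakened to $k^{2m+4}=O(n)$.

**Theorem 5.** Let $\theta_n\to\theta\in(0,\infty)$. For every integer $J$, the following event has probability bounded away from 0 for large $n$: at least $J$ stable $\Lambda_0$-regular sequences of $k$ knots fail to minimize RSS.

Theorem 5 asserts that these stopping points exist. It does not say that a particular run of the scheme ends at one.

## 6. CONCLUSION

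Under Condition A, one threshold marks both the loss of accuracy of the least squares knots and the appearance of suboptimal regular stopping points for relocation. It lies well below $n^{1/(2m+1)}$, the order of $k$ that balances squared bias and variance. Between the two orders, an improved search cannot make least squares knots accurate. This concerns the knots themselves, and does not imply that the fitted curve is poor.

The results do not cover zeros of $f^{(m)}$, a data-driven $k$, or $k$ of order $n^{1/(2m+1)}$ or more. We have not described the stable sequences when $\theta_n\to\infty$. We have also not analyzed the guided search and local fitting that Zhou and Shen use to save computation.

## APPENDIX: PROOFS

We first give five lemmas about the noiseless problem. Lemmas A.1–A.3 show that it has only one regular stationary point with all knots active. Lemmas A.4 and A.5 control its second derivative. Standard facts about splines are taken from de Boor (1978) and Schumaker (1981).

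**Scaling.** We may assume that $f^{(m)}>0$. Stretch $[0,1]$ to $[0,k]$ and replace $f$ by $F(x)=k^mf(x/k)$. The error becomes $\mathcal E=k^{2m+1}E$. Write $\mathcal E_p$ for its infimum over $p$ knots in $(0,k)$. Let $\mathcal U(\Lambda)$ be the set of sequences of $k$ knots with all gaps $h_i=t_{i+1}-t_i$ in $[1/\Lambda,\Lambda]$.

A function is *slow* if it equals $v(x/k)$ for a fixed smooth $v$. We regard $w=F^{(m)}$, $\rho$, and $\Phi$ as slow functions. Then $\bar bw^2=\Xi\rho^{2m+1}$.

Constants $c,C>0$ and $\gamma\in(0,1)$ may depend on $m$, $f$, $\sigma$, $\Lambda$, and the slow functions involved. For $v\in\mathbb R^k$, set $v_0=v_{k+1}=0$ and $\Delta v_i=v_{i+1}-v_i$. We write $|v|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm. Note that $|v|\le Ck|\Delta v|$.

**Duality.** Let $\mathcal H$ consist of the functions $Q$ with $Q^{(m)}\in L_2$ that vanish to order $m$ at $0$ and $k$. The orthogonal complement of $S(\mathbf t)$ is $\{Q^{(m)}:Q\in\mathcal H,\ Q(\mathbf t)=0\}$. Hence
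$$\mathcal E(\mathbf t)=\max\Big\{2\int Qw-\|Q^{(m)}\|^2:\ Q\in\mathcal H,\ Q(\mathbf t)=0\Big\}.\tag{A.1}$$

Let $K(x,y)$ be the Green's function of $(-1)^mD^{2m}$ with these boundary conditions. It is of class $C^{2m-2}$. Let $a_i$ be the jump at $t_i$ of the $(m-1)$th derivative of the best spline. The maximizer in (A.1) is $R=K(w-\sum a_i\delta_{t_i})$, and the residual is $r=(-1)^mR^{(m)}$. With $g_i=R'(t_i)$,
$$\partial\mathcal E/\partial t_i=-2a_ig_i .$$

Let $\omega(\tau)$ be the maximum of $Q(\tau)^2$ over the $Q$ in (A.1) with $\|Q^{(m)}\|=1$. Adding the knot $\tau$ lowers $\mathcal E$ by $R(\tau)^2/\omega(\tau)$. Deleting $t_i$ raises it by $a_i^2\omega(t_i)$, with $\omega$ computed without $t_i$. Rolle's theorem gives $\omega(\tau)\le Cl^{2m-1}$ if $\tau$ and $m$ of the prescribed zeros lie in an interval of length $l$. Since $|R^{(2m)}|\ge c$ between knots, $\max|R|\ge ch^{2m}$ on a gap of length $h$. Thus
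$$\text{some knot added in a gap of length }h\text{ lowers }\mathcal E\text{ by at least }c\,h^{4m}/h_{\max}^{2m-1}.\tag{A.2}$$

**Signs.** For a sequence $\mathbf s$ of $p$ knots, let $V(\mathbf s)$ be the span of the $K(s_j,\cdot)$ and $\partial_xK(s_j,\cdot)$. It consists of the splines of order $2m$ in $\mathcal H$ with double knots at $\mathbf s$.

Call a pair $(\mathbf s,\mathbf t)$ *admissible* if values and first derivatives at $\mathbf t$ can be interpolated uniquely from $V(\mathbf s)$. The pair $(\mathbf t,\mathbf t)$ is always admissible, because its interpolation matrix is a Gram matrix of independent functionals. For an admissible pair, define
$$H_i=\sum_j\{\alpha_{ij}K(s_j,\cdot)+\beta_{ij}\partial_xK(s_j,\cdot)\}$$
by $H_i(t_l)=0$ and $H_i'(t_l)=\delta_{il}$. Let $K_0(x,\cdot)$ be $K(x,\cdot)$ minus its interpolant. Then
$$(x-t_i)H_i(x)\ge0,\qquad K_0\ge0,\qquad\text{all minors of }\mathbf B=(\beta_{ij})\text{ are nonnegative.}\tag{A.3}$$

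To see this, recall that $\det K(x_i,y_j)\ge0$ for increasing $x_i$ and $y_j$ (Karlin 1971). By taking limits, the same holds when a row or column is followed by its derivative. Cramer's rule writes $H_i$ and $K_0$ as ratios of such determinants. Sorting the free argument into place moves it past pairs of rows or columns, and past one further column in the case of $H_i(x)$ with $x<t_i$. By Jacobi's identity, a minor of $\mathbf B$ is a ratio whose numerator omits some derivative rows and columns.

**Lemma A.1.** For each sequence $\mathbf s$ of $p$ knots, exactly one signed measure $\mu$ with at most $p$ atoms in $(0,k)$ satisfies $\int H\,d\mu=\int Hw$ for all $H\in V(\mathbf s)$. It has the form $\mu=\sum_{i=1}^p a_i\delta_{t_i}$ with $a_i>0$. The pair $(\mathbf s,\mathbf t)$ is admissible, and $\mathbf t=T(\mathbf s)$ is continuously differentiable. The function $Q=K(w-\mu)$ is nonnegative and has double zeros at $\mathbf s$. If $h$ is the largest gap of $\mathbf s$, then
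$$\frac{\partial t_i}{\partial s_j}=\frac{\beta_{ij}Q''(s_j)}{a_i}\ge0,\qquad a_i\le C(t_{i+1}-t_{i-1}),\qquad |Q^{(j)}|\le Ch^{2m-j}\quad(j<2m).$$

Such rules are Gaussian quadratures of the kind studied by Micchelli and Pinkus (1977). We include a proof for our boundary conditions.

*Proof of Lemma A.1.* Let $N_1,\dots,N_{2p}$ be the B-spline basis of $V(\mathbf s)$. Any $2j+1$ consecutive B-splines span a weak Chebyshev space. Hence some nonzero nonnegative combination of them vanishes at $j$ given points: prescribe $2j$ sign changes (Jones and Karlovitz 1970) and let them merge in pairs. A rule that is exact on these B-splines must therefore have at least $j+1$ nodes inside the union of their supports. This remains true if $w$ is replaced by any finite measure that dominates a positive multiple of $w$.

Apply this fact to $N_1,\dots,N_{2i-1}$ and to $N_{2i},\dots,N_{2p}$. It follows that there are $p$ nodes and that $N_{2i-1}(t_i)N_{2i}(t_i)>0$. The Schoenberg–Whitney theorem gives admissibility. It also applies to the merged nodes of two rules, which gives uniqueness. A nonnegative spline vanishing at all nodes except $t_i$ shows that $a_i>0$.

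For existence, replace $w$ by $(1-\vartheta)\sum\delta_{s_j}+\vartheta w$ for $0\le\vartheta\le1$. At $\vartheta=0$ take $\mathbf t=\mathbf s$. Admissibility and the implicit function theorem show that the set of solvable $\vartheta$ is open. They also give the smoothness of $T$.

To show that this set is closed, put $N=\sum N_l$. The masses $a_iN(t_i)$ are bounded. The ratios $N_l/N$ extend continuously to $[0,k]$, and only $N_1/N$ is nonzero at $0$ and only $N_{2p}/N$ at $k$. Suppose that nodes accumulate at $q\in\{1,2\}$ endpoints as $\vartheta$ tends to a positive limit. Then at most $p-q$ interior nodes integrate $2p-q$ consecutive B-splines exactly, contrary to the first paragraph. So the limiting rule has interior nodes and is exact.

Exactness means that $Q(s_j)=Q'(s_j)=0$. It also gives $Q=\int K_0(\cdot,y)w(y)\,dy\ge0$. Differentiating these $2p$ equations and combining them with the coefficients of $H_i$ gives the formula for $\partial t_i/\partial s_j$.

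Finally, $Q$ has $2p+2m$ zeros counted with multiplicity, so $Q^{(2m-2)}$ has at least $2p+2$ distinct zeros. On each of the $p+1$ intervals $[t_i,t_{i+1}]$, the function $(-1)^mQ^{(2m-2)}$ has second derivative $w>0$. It therefore has exactly two zeros in each, and $Q^{(2m-1)}$ vanishes somewhere in each. Thus $|Q^{(2m-1)}|\le C(t_{i+1}-t_i)$ there, which bounds $a_i$. The support conditions give $|t_i-s_i|\le Ch$. Each lower derivative of $Q$ has a zero within $Ch$ of every point, and integration completes the proof. ∎

**Lemma A.2.** Let $u$ be smooth, and put
$$Lv=uv'-(m-\tfrac12)u'v,\qquad \Psi=uw'/w+(m+\tfrac12)u'.$$
Let $R=K(w-\sum a_i\delta_{t_i})$, with arbitrary $a_i$ and $t_i$. Let $H=\lambda K\in V(\mathbf s)$, where $\lambda$ is a combination of values and first derivatives at $\mathbf s$. Then
$$\lambda(LR)=\sum_ia_i\,LH(t_i)+\int(\Psi w+e)H-\big[uH^{(m)}R^{(m)}\big]_0^k ,\tag{A.4}$$
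where $e=\sum_{j=3}^{2m+1}c_ju^{(j)}R^{(2m+1-j)}$ and the $c_j$ depend only on $m$.

*Proof of Lemma A.2.* First let $R=K\nu$ with $\nu$ smooth. Leibniz's rule gives
$$(-1)^m(LR)^{(2m)}=u\nu'+(m+\tfrac12)u'\nu+e .$$
The term in $u''$ cancels, as in the classical identity of Bol (1949). Integrate $\int H^{(m)}(LR)^{(m)}$ by parts in each direction. One direction gives $-\int\nu\,LH+\int eH$. The other gives $\lambda(LR)+[uH^{(m)}R^{(m)}]_0^k$. Now let $\nu$ approximate $w-\sum a_i\delta_{t_i}$, so that $R$ converges in $C^{2m-2}$, and use $-\int w\,LH=\int\Psi wH$. ∎

By (A.2), there is a $c_0>0$ such that any sequence of $k-1$ or $k$ knots admits an addition that lowers $\mathcal E$ by at least $3c_0$.

**Lemma A.3.** (a) For each $\Lambda$ and all large $k$, at most one $\mathbf t\in\mathcal U(\Lambda)$ has $g=0$.

(b) There is a $\Lambda_0$ such that, for large $k$, the sequences of $k$ knots with $\mathcal E\le\mathcal E_{k-1}-c_0$ form a compact subset of $\mathcal U(\Lambda_0)$. All $a_i$ are nonzero on this set.

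The proof of (a) adapts the contraction approach to Lloyd's quantization algorithm; compare Kieffer (1982).

*Proof of Lemma A.3.* (a) If $g=0$, then $T(\mathbf t)=\mathbf t$. Take $u=(2-\Phi^2)/\rho$. Then $\Psi=-(2m+1)\Phi/k$, so $\Psi'\le-ck^{-2}$.

Let $\mathbf s$ have bounded gaps, and apply (A.4) to $H_i$ and the function $Q$ of Lemma A.1. That lemma gives $(e/w)'=O(k^{-3})$, so $\Psi+e/w$ is strictly decreasing. Since $\int wH_i=0$, (A.3) gives $\int(\Psi w+e)H_i<0$. The boundary contribution is nonpositive by (A.3) and $Q\ge0$. Hence
$$\sum_j\frac{\partial t_i}{\partial s_j}\,u(s_j)<u(t_i).$$
In the coordinate $\int dx/u$, the Jacobian of $T$ is therefore nonnegative with row sums below 1. In this coordinate, the segment joining two points of $\mathcal U(\Lambda)$ has bounded gaps. So $T$ strictly reduces the maximum-norm distance between them, and they cannot both be fixed.

(b) Let $\mathbf t$ have $p\in\{k,k+1\}$ knots, largest gap $h$, and smallest gap $\varepsilon\le1/4$. We claim that
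$$\mathcal E(\mathbf t)\ge\mathcal E_{p-1}-C(h)\,\varepsilon .\tag{A.5}$$
Remove an interior knot that borders the smallest gap, and apply Lemma A.1 to the remaining knots. Then
$$2\int Qw-\|Q^{(m)}\|^2=\|Q^{(m)}\|^2+2\int Q\,d\mu\ge\mathcal E_{p-1},$$
because $(-1)^mQ^{(m)}$ is $F$ minus a spline with $p-1$ knots.

Let $\chi$ be smooth, equal to 1 on $[-1,1]$, and zero outside $[-2,2]$. If the smallest gap is an interior gap $(t_i,t_{i+1})$, take $t_{i+1}$ as the removed knot and replace $Q$ by $Q-\varepsilon\chi(x-t_i)Q/(x-t_i)$. If the gap is $(0,t_1)$, replace $Q$ by $\{1-\chi(x/\varepsilon)\}Q$. The right end is symmetric. The new function lies in $\mathcal H$ and vanishes on $\mathbf t$. By the derivative bounds of Lemma A.1, the objective in (A.1) changes by at most $C(h)\varepsilon$. This proves (A.5).

Since $\mathcal E_p\le\mathcal E_{p-1}-3c_0$ and $h\le k$, (A.5) shows that $\mathcal E_p$ is attained. A minimizer has all $a_i\ne0$, so it is a fixed point of $T$. Some $2m+1$ consecutive knots of it span a length at most $C$. By the bound on $a_i$ in Lemma A.1, deleting the middle one costs at most $C$. Thus $\mathcal E_{p-1}-\mathcal E_p\le C$.

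Now let $\mathbf t$ have $k$ knots and $\mathcal E(\mathbf t)\le\mathcal E_{k-1}-c_0$. Then no $a_i$ is zero. By (A.2), $ch^{2m+1}\le\mathcal E(\mathbf t)-\mathcal E_{k+1}\le C$, which bounds $h$. Then (A.5) bounds the smallest gap from below. ∎

From now on, $H_i$ and $\mathbf B$ refer to the pair $(\mathbf t,\mathbf t)$. Let $C_j$ be the combination of the $K(t_l,\cdot)$ with $C_j(t_l)=\delta_{jl}$, and put
$$U_i=\partial_xK(t_i,\cdot)-\sum_jC_j'(t_i)K(t_j,\cdot),\qquad S_{ij}=U_i'(t_j).$$
Then $U_i(\mathbf t)=0$ and $\int U_iw=g_i$. The matrices $\mathbf B$ and $\mathbf S=\mathbf B^{-1}$ are the Gram matrices of the $H_i^{(m)}$ and the $U_i^{(m)}$.

Let $\|v\|_n^2=(k/n)\sum_jv(kj/n)^2$. Write $r^n$ and $\mathcal E^n$ for the residual and error of $F$ in this norm.

**Lemma A.4.** The following bounds hold on $\mathcal U(\Lambda)$.

(a) The functions $H_i$, $U_i$, $C_i$ and their piecewise derivatives are $O(\gamma^{|x-t_i|})$. The derivatives of $R$ of order below $2m$ are bounded.

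(b) We have $|D^2\mathcal E[v,v]|\le C|\Delta v|^2$ and $|D^3\mathcal E[v,v,d]|\le C|\Delta v|^2|\Delta d|_\infty$. Also
$$|Da_i[v]|\le C\sum_j\gamma^{|i-j|}(|\Delta v_j|+|v_j|/k).$$

(c) If $k/n$ is small, then for $p=1,2,3$,
$$\|D^pr^n[v^1,\dots,v^p]\|_n\le C|v^1|\prod_{j>1}|v^j|_\infty .$$
For $p=3$ this is meant as a Lipschitz bound on $D^2r^n$. Passing from $\|\cdot\|$ to $\|\cdot\|_n$ changes each of the following by $O(k^2/n)$: the error $\mathcal E$, its gradient and Hessian, the Gram matrix of the $\partial r/\partial t_i$, and the inner product of any two residuals. Vectors and matrices are measured in Euclidean and operator norm.

*Proof of Lemma A.4.* The inverse of a B-spline Gram matrix with bounded mesh ratio decays exponentially away from the diagonal (de Boor 1976). Zhou and Shen (2001) used this fact for their locality theorems.

Each of $H_i^{(m)}$ and $C_i^{(m)}$ is the projection of the $m$th derivative of a bump near $t_i$ with the same interpolation data. The projection is onto splines of order $m$, with double and simple knots respectively. The function $U_i^{(m)}$ is a bounded multiple of the residual of a B-spline with a double knot at $t_i$. So these functions decay exponentially. Rolle's theorem and Markov's inequality extend the decay to the other derivatives.

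Now let $N_j$ be the B-splines of $S(\mathbf t)$, with Gram matrix $\mathbf G$. Let $q$ be $F$ minus its de Boor–Fix quasi-interpolant, and put $z_j=\int qN_j$. Then
$$r=q-\sum_j(\mathbf G^{-1}z)_jN_j,\qquad \mathcal E=\sum_i\int_{t_i}^{t_{i+1}}q^2-z'\mathbf G^{-1}z .\tag{A.6}$$
The quasi-interpolant reproduces polynomials. Near $t_i$ we may therefore replace $F$ by its Taylor remainder at $t_i$, which is a smooth function of $x-t_i$ and $t_i/k$. Consequently, each cell integral of $q^2$, each $z_j$, and each entry of $\mathbf G$ is a function of boundedly many neighboring gaps and one variable $t_i/k$, with bounded derivatives. In particular $r$ is bounded, which gives the bounds on $R$.

Differentiate (A.6), using $D\mathbf G^{-1}=-\mathbf G^{-1}(D\mathbf G)\mathbf G^{-1}$. In the variables $(h_i,t_i/k)$, each partial derivative of $\mathcal E$ of order 1, 2, or 3 decays exponentially in the spread of its indices. The derivatives of $a_i$, which is minus the jump of $r^{(m-1)}$, decay away from $i$. Summation gives (b).

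For (c), differentiate (A.6) in the $t_i$ with $x$ fixed. Since $m\ge4$, the functions $q$ and $N_j$ and their first two knot derivatives are bounded and Lipschitz in $(x,\mathbf t)$. They involve only knots near $x$. So the partial derivatives of $r^n(x)$ decay exponentially in the largest distance from $x$ to the knots involved, which gives the stated norms. Each Riemann sum over a bounded interval has error $O(k/n)$, which gives the last assertion. ∎

Write $\mathbf M=\frac12D^2\mathcal E$ and $\langle i\rangle=\min(i,k+1-i)$. We identify a function $u$ with the vector $(u(t_i))$.

**Lemma A.5.** Let $\mathbf t\in\mathcal U(\Lambda)$.

(a) For slow $u$,
$$|(\mathbf Mu)_i|\le C\{|g|_\infty/k+k^{-2}+(|u(0)|+|u(k)|)\gamma^{\langle i\rangle}\}.$$
For $u=1/\rho$, the term $k^{-2}$ may be replaced by $k^{-3}$.

(b) There is a $c_1>0$ with the following property. If $k$ is large and $|g|_\infty\le c_1/k$, then $a_i\ge c$ and $v'\mathbf Mv\ge c|\Delta v|^2$ for all $v$.

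*Proof of Lemma A.5.* Write $R_i''=R''(t_i)$. Moving the knots with velocity $v$ gives
$$\dot R=-\sum_ja_jv_jU_j-\sum_jv_jg_jC_j,\qquad \dot g_i=v_iR_i''+\dot R'(t_i),\qquad(\mathbf Mv)_i=-a_i\dot g_i-\dot a_ig_i .\tag{A.7}$$

(a) For $v=u$, identity (A.4) with $H=U_i$ becomes
$$\dot g_i=(m-\tfrac32)u'(t_i)g_i+\int(\Psi w+e)U_i-[uU_i^{(m)}R^{(m)}]_0^k .$$
Here $e=O(k^{-3})$, $\Psi=O(k^{-1})$, and $\int\Psi wU_i=\Psi(t_i)g_i+O(k^{-2})$. For $u=1/\rho$ we have $\Psi=0$. Lemma A.4 bounds the boundary terms and $\dot a_i$, and (a) follows.

(b) Put $\varepsilon=|g|_\infty+1/k$. We first establish three lower bounds.

*First, $R_i''$, $R^{(m)}(0)$, and $(-1)^mR^{(m)}(k)$ are at least $c$.* We have $R=\int K_0(\cdot,y)w(y)\,dy+\sum g_jH_j$. Since $K_0\ge0$ has double zeros at the knots, the piecewise polynomial $\partial_x^2K_0(t_i,\cdot)$ is nonnegative. Its derivative of order $2m-3$ has a unit jump at $t_i$, so its integral is at least $c$. Likewise $\partial_x^mK_0(0,\cdot)$ is nonnegative, and its derivative of order $m-1$ equals 1 at $0$. The right end is symmetric. The terms in $g$ contribute $O(\varepsilon)$.

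*Second, $\beta_{i,i+1}\ge c$.* By reflection and the symmetry of $\mathbf B$, we may assume that $i+2m\le k$. Consider a spline of order $2m$ on $[t_i,t_{i+2m}]$ with simple knots, a zero at $t_i$, and double zeros at the other knots. It has $4m+1$ zeros in a space of dimension $4m-1$, so it vanishes on some gap. On an adjacent gap it is a multiple of $(x-t_j)^{2m-1}$ that vanishes at the other end. Hence it vanishes identically.

Since $H_i'(t_i)=1$, the coefficients $\beta_{ij}$ with $i<j\le i+2m$ cannot all vanish. This is a statement about a linear system of fixed size whose gaps range over a compact set, so one of these coefficients is at least $c$. By (A.3),
$$\beta_{i,i+1}\beta_{i+1,j}\ge\beta_{ij}\beta_{i+1,i+1}.$$
The entries of $\mathbf B$ are bounded, and $\beta_{ll}=\|H_l^{(m)}\|^2\ge c$. The bound follows.

*Third, the boundary terms are bounded below.* Put $\nu_i=[H_i^{(m)}R^{(m)}]_0^k$. Each endpoint contributes a nonnegative amount, and $\nu_i=O(\gamma^{\langle i\rangle})$. Apply (A.4) with $H=H_1$ and $u=x-t_1$. Since $\int wH_1=\sum_j\beta_{1j}g_j=O(\varepsilon)$,
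$$t_1\nu_1\ge\sum_j\beta_{1j}R_j''(t_j-t_1)-C\varepsilon\ge c .$$
Thus $\nu_1\ge c$, and similarly $\nu_k\ge c$.

Now (A.4) with $u=1$ gives
$$a_i=\sum_j\beta_{ij}R_j''+\nu_i+O(\varepsilon).\tag{A.8}$$
In particular $a_i\ge c$.

Let $u_i=1/\rho(t_i)$, and define
$$\tilde M_{ij}=u_iu_jM_{ij},\qquad \Gamma_{ij}=u_iu_jR_i''R_j''\beta_{ij},\qquad \Pi=\operatorname{diag}(u_i^2a_iR_i'').$$
The matrix $\Gamma$ is positive definite, and both $\Gamma$ and $\Gamma^{-1}$ decay exponentially. By (A.7), up to entries $O(\varepsilon\gamma^{|i-j|})$, the matrix $\tilde{\mathbf M}$ equals
$$\Pi\Gamma^{-1}\Pi-\Pi=(\Pi-\Gamma)+(\Pi-\Gamma)\Gamma^{-1}(\Pi-\Gamma).$$
Define the symmetric matrix $\mathbf D$ by
$$z'\mathbf Dz=\tfrac12\sum_{i,j}\Gamma_{ij}(z_i-z_j)^2+\sum_iu_i^2R_i''\nu_iz_i^2 .$$
The three lower bounds give $z'\mathbf Dz\ge c|\Delta z|^2$. By (A.8), $\Pi-\Gamma-\mathbf D$ is diagonal with entries $O(\varepsilon)$.

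It follows that $\mathbf P=\tilde{\mathbf M}-\mathbf D-\mathbf D\Gamma^{-1}\mathbf D$ is symmetric with entries $O(\varepsilon\gamma^{|i-j|})$. Its row sums $p_i$ are therefore $O(\varepsilon)$. By part (a), they are also $O(\gamma^{\langle i\rangle}+|g|_\infty/k+k^{-3})$. Using $z_i^2\le\langle i\rangle|\Delta z|^2$, we obtain
$$|z'\mathbf Pz|=\Big|\sum_ip_iz_i^2-\tfrac12\sum_{i,j}P_{ij}(z_i-z_j)^2\Big|\le C(\sqrt\varepsilon+k|g|_\infty)|\Delta z|^2 .$$
For small $c_1$ and large $k$, this gives $z'\tilde{\mathbf M}z\ge c|\Delta z|^2$. Finally, $v_i=u_iz_i$ satisfies $|\Delta v|\asymp|\Delta z|$, because $u$ is slow and positive. ∎

### Proof of Theorem 1

Lemma A.3 gives existence, regularity, and uniqueness. Write $d=\mathbf t-\mathbf t^*$. By Lemmas A.4(b) and A.5(b), there is a $\delta_0>0$ such that
$$c|\Delta v|^2\le D^2\mathcal E(\mathbf t)[v,v]\le C|\Delta v|^2\qquad\text{whenever }|\Delta d|_\infty\le\delta_0 .\tag{A.9}$$
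Hence $\mathcal E-\mathcal E_k\ge c|\Delta d|^2$ on the ball $|\Delta d|\le\delta_0$.

For a small fixed $\delta_1$, the set $\{\mathcal E\le\mathcal E_k+\delta_1\}$ is compact by Lemma A.3(b), and it misses the boundary of this ball. If it had points outside the ball, then minimizing $\mathcal E$ over them would give a second point of $\mathcal U(\Lambda_0)$ with $g=0$. This contradicts Lemma A.3(a). Thus $\mathcal E-\mathcal E_k\ge c\min(1,|\Delta d|^2)$ everywhere. Since $\int(\phi_{\mathbf t}')^2\asymp k|\Delta d|^2$, the theorem follows. ∎

The next three lemmas are needed for the limit laws. Put
$$b(y)=\sum_{l\ne0}\frac{1-\cos2\pi ly}{(2\pi l)^{2m}} .$$
This function is nonnegative and has double zeros at the integers. It satisfies $(-1)^mb^{(2m)}=1-\sum_{j\in\mathbb Z}\delta_j$ and
$$\int_0^1b^{(m)}(y)\,b^{(m)}(y+z)\,dy=\bar b\,\kappa(z).$$

Suppose that, after translation, sequences in $\mathcal U(\Lambda)$ converge locally to a lattice $x_0+h\mathbb Z$, and that $w\to w_0$. Then
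$$R\to w_0h^{2m}\,b\{(x-x_0)/h\}\quad\text{locally in }C^m.\tag{A.10}$$
Indeed, Lemma A.4(a) gives convergent subsequences. Any limit differs from the right side by a bounded cardinal spline of odd degree that vanishes at its knots. Such a spline is zero (Schoenberg 1973).

**Lemma A.6.** For each $\delta>0$, all but $o(k)$ gaps of $\mathbf t^*$ satisfy $|\rho(t_i^*)h_i-1|\le\delta$.

The proof counts sign changes, a method from the theory of optimal quadrature (Zhensykbaev 1981).

*Proof of Lemma A.6.* We first show that $|h_i-h_{i-1}|<\delta$ for all but $o(k)$ indices. Suppose not, and fix an integer $J$. Along a subsequence, some window of bounded length contains $J$ nonadjacent indices with $|h_i-h_{i-1}|\ge\delta$.

Translate the window, divide $R$ by the local value of $w$, and pass to a limit. We obtain $R\ge0$ with double zeros at the $t_i$ and $(-1)^mR^{(2m)}=1-\sum a_i\delta_{t_i}$, where $a_i>0$. The bounds on the derivatives of $R$ do not depend on $J$.

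Let $\tilde R(x)=h^{2m}b(x/h-y)$, with $h\in[1/\Lambda_0,\Lambda_0]$ and $y\in[0,1)$. For almost all $(h,y)$, the difference $R-\tilde R$ is negative at each $t_i$ and positive at each knot of $\tilde R$. Merge the two knot sets in the window, and let $A$ be the number of neighboring pairs of different type. Then $R-\tilde R$ changes sign between each such pair. It is a spline of order $2m$ whose sequence of jumps has $A$ sign changes. By Rolle's theorem, it has at most $A+2m$ sign changes in the window.

Take one of the $J$ indices, say with $h_{i-1}+\delta\le h_i$. The other case is symmetric. Let $h$ lie in the middle third of $(h_{i-1},h_i)$, with
$$|R''(t_i)-h^{2m-2}b''(0)|\ge c\delta .$$
Let $\tilde R$ have a knot at $\tau=t_i+\varepsilon$, where $\varepsilon>0$ is small. Then $t_{i-1}<t_i<\tau<\tau+h$ are consecutive in the merged set, and
$$(R-\tilde R)(t_i\pm z)=\tfrac12\{R''(t_i)-h^{2m-2}b''(0)\}z^2+O(z^3+\varepsilon).$$
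Choose $z$ small in terms of $\delta$, and then $\varepsilon$ small in terms of $z$ and $\delta$. If the leading term is positive, there are two additional sign changes in $(t_{i-1},t_i)$. If it is negative, there are two in $(\tau,\tau+h)$.

The pairs $(h,y)$ for which this happens have measure at least $c(\delta)>0$. By Fubini's theorem, for large $J$ a set of pairs of positive measure works for more than $m$ indices. This contradicts the bound $A+2m$.

Thus $\mathbf t^*$ is locally close to a lattice around all but $o(k)$ knots. By (A.10),
$$\mathcal E_k=\Xi\sum_i\{\rho(t_i^*)h_i\}^{2m+1}+o(k).$$
Knots at the quantiles of $\rho$ similarly give $\mathcal E_k\le\Xi k+o(k)$. Since $\sum\rho(t_i^*)h_i=k+O(1)$, strict convexity of $x^{2m+1}$ proves the lemma. ∎

In particular, $\Phi(t_i^*)-i/(k+1)\to0$ uniformly in $i$. Put $I(\phi)=m(2m+1)\int(\phi')^2$. For $d\in\mathbb R^k$, let $\phi_d$ be the polygon with values $\rho(t_i^*)d_i$ at $i/(k+1)$. Put $I_k(d)=k^2d'\mathbf Md/\mathcal E_k$, with $\mathbf M$ evaluated at $\mathbf t^*$.

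**Lemma A.7.** If $\phi_d\to\phi\in H_0^1$ uniformly, then $\liminf I_k(d)\ge I(\phi)$. For every smooth $\phi\in H_0^1$, there are vectors $d$ such that $\phi_d\to\phi$ uniformly, the slopes of $\phi_d$ are bounded, and $I_k(d)\to I(\phi)$.

*Proof of Lemma A.7.* For smooth $\phi$, take $d=u=\phi(\Phi)/\rho$. For small $|s|$, the function $\mathcal E(\mathbf t^*+sku)/k$ has a bounded third derivative, by Lemma A.4(b). By Lemma A.6 and (A.10), it converges to $\Xi\int_0^1(J_s')^{2m+1}$. Here $J_s\{\Phi(x)\}=\Phi\{x+su(x)\}$ in the original coordinates. The second derivatives at $s=0$ therefore converge as well. Since $J_s$ fixes $0$ and $1$, and $\partial_sJ_s=\phi$ at $s=0$, we obtain $I_k(u)\to I(\phi)$.

By polarization, the associated bilinear forms converge on pairs of smooth functions. Lemma A.5(a) gives $|I_k(d,u)|\le C_u|d|_\infty$. Suppose that $\phi_d\to\phi$, and let $u$ correspond to a smooth $\psi$. Approximating $\phi$ uniformly by smooth functions gives $I_k(d,u)\to I(\phi,\psi)$. Since $\mathbf M$ is positive definite,
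$$\liminf I_k(d)\ge2I(\phi,\psi)-I(\psi).$$
Now let $\psi\to\phi$ in $H_0^1$. ∎

We turn to the noise. Put
$$\eta=\sigma(k^{2m+1}/n)^{1/2},\qquad \mathcal R=k^{2m+1}\Big(\mathrm{RSS}-\frac1n\sum\epsilon_j^2\Big).$$
Then $\theta_n=k^2\eta/\sqrt{\mathcal E_k}\asymp\eta k^{3/2}$. Let $\xi$ be the standardized noise, so that $\xi(v)$ is linear in $v$ and normal with variance $\|v\|_n^2$. With $P$ the empirical projection onto $S(\mathbf t)$,
$$\mathcal R=\mathcal E^n+2\eta\,\xi(r^n)-\eta^2\|P\xi\|_n^2 .\tag{A.11}$$

**Lemma A.8.** Suppose that $k^{2m+1}\le n$ and $n$ is large.

(a) With probability at least $1-n^{-2}$, all sequences of $k$ knots satisfy
$$|\mathcal R-\mathcal E|\le C(k^3/n+\eta\sqrt{\log n}+\eta^2\log n)\,\mathcal E .$$
The factor multiplying $\mathcal E$ is $o(1/k)$, uniformly over $k^{2m+4}\le Cn$.

(b) On $\mathcal U(\Lambda)$, write $\mathcal R=\mathcal E+2\eta\xi(r^n)+\varrho$. There is a random variable $Y$, with $\Pr(Y>C\sqrt k+y)\le e^{-cy^2}$ for $y>0$, such that $|\nabla\xi(r^n)|\le Y$ throughout $\mathcal U(\Lambda)$. Moreover, $\varrho$, its gradient, and its Hessian have norms at most $C\eta^2Y^2$.

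*Proof of Lemma A.8.* (a) Let $h$ be the largest gap. The $L_2$ spline projection has $L_\infty$ norm bounded in terms of $m$ alone (Shadrin 2001). Hence $|r|\le Ch^m$, and by Markov's inequality $r$ has total variation at most $Ckh^m$. Also $\mathcal E\ge c\sum h_i^{2m+1}\ge c\max(k,h^{2m})$.

Let $s\in S(\mathbf t)$ have $\|s\|_n=1$, so that $|s|\le(n/k)^{1/2}$ at the design points. Form $\tilde s$ by dropping from $s$ the B-splines with support shorter than $Ak/n$, where $A$ is a large constant. Each remaining coefficient is bounded by a multiple of the maximum of $|s|$ on the longest gap in its support. It is therefore $O\{(n/k)^{1/2}\}$.

Now $\int r\tilde s=0$, and $s=\tilde s$ except at $O(k)$ design points. Bounding the Riemann sum error by total variation gives $\langle r,s\rangle_n^2\le Ck^3h^{2m}/n$. Similarly, $|\|r\|_n^2-\mathcal E|\le Ck^2h^{2m}/n$. Thus $|\mathcal E^n-\mathcal E|\le Ck^3\mathcal E/n$.

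On the design, $F$ and $S(\mathbf t)$ lie in one of at most $(n+1)^k$ fixed spaces of dimension at most $m(k+1)+1$. By a chi-squared union bound, with the stated probability $\xi$ has squared norm at most $Ck\log n$ on all of them. Inserting this in (A.11) proves (a).

(b) Let $Y$ be the larger of $\sqrt k$ and the supremum of
$$|\xi(Dr^n[v])|\quad\text{and}\quad\Big|\xi\Big(\sum_jz_jD^pN_j[v,\dots,v]\Big)\Big|,\qquad p=0,1,2,$$
over $\mathbf t\in\mathcal U(\Lambda)$, $|v|\le1$, and $|z|\le1$. These Gaussian processes have bounded variance. By Lemma A.4(c) and its proof, their canonical metrics are bounded by a multiple of $|\mathbf t-\mathbf t'|_\infty+|v-v'|+|z-z'|$. Choosing the knots successively shows that the index set has covering number at most $(C/\varepsilon)^{Ck}$. Dudley's bound and Gaussian concentration give the tail of $Y$.

Finally, $\|P\xi\|_n^2$ is the quadratic form of the inverse empirical Gram matrix in the vector $(\xi(N_j))$. Differentiate it twice, and use Lemma A.4(c) together with $k^2/n\le C\eta^2$. ∎

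We use the Sudakov–Fernique inequality in the form that allows a common deterministic drift (Vitale 2000). If one centered Gaussian process has smaller increment variances than another, then it has the smaller expected supremum after the same drift is added to both. Our comparison process is $Z'd$, where $Z$ is standard normal in $\mathbb R^k$. Summation by parts gives
$$\mathrm E\sup\{Z'd:\ k|\Delta d|^2\le A^2\}\le CA\sqrt k .\tag{A.12}$$

### Proof of Theorem 2

For $\psi\in H_0^1$, let $\mathbf t(\psi)$ have displacements $d_i=\theta_n\psi\{i/(k+1)\}/\rho(t_i^*)$. Define
$$W_n(\psi)=\frac{\xi(r^n_{\mathbf t(\psi)}-r^n_{\mathbf t^*})}{\theta_n\sqrt{\mathcal E_k}},\qquad \mathbb L_n(\mathbf t)=\frac{k^2\{\mathcal R(\mathbf t)-\mathcal R(\mathbf t^*)\}}{\theta_n^2\mathcal E_k}.$$
Write $\psi_{\mathbf t}=\phi_{\mathbf t}/\theta_n$. By Lemmas A.4(b), A.5(b), and A.8(b), uniformly for $|\Delta d|\le\delta_0$,
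$$\mathbb L_n(\mathbf t)=\{1+O(|\Delta d|)\}\,I_k(d/\theta_n)+2W_n(\psi_{\mathbf t})+O_P(1/k).\tag{A.13}$$

*Tightness.* Fix a level $l\ge0$. By Lemma A.8(a), with probability tending to 1 every $\mathbf t$ with $\mathbb L_n(\mathbf t)\le l$ has $\mathcal E(\mathbf t)-\mathcal E_k=o(1)$. By Theorem 1 it then has $|\Delta d|=o(1)$. By Lemma A.3(b), these $\mathbf t$ form a compact subset of $\mathcal U(\Lambda_0)$, so $\hat{\mathbf t}$ exists.

By Lemma A.4(c) and (A.12), the expected supremum of $|W_n(\psi_{\mathbf t})|$ over $|\Delta d|\le\delta_0$ and $\|\psi_{\mathbf t}'\|\le A$ is at most $CA$. The deterministic part of (A.13) is at least $c\|\psi_{\mathbf t}'\|^2$. Markov's inequality on dyadic shells gives
$$\sup\{\|\psi'_{\mathbf t}\|:\ \mathbb L_n(\mathbf t)\le l\}=O_P(1).\tag{A.14}$$

*Convergence of the noise.* Balls of $H_0^1$ are compact in the supremum norm, with metric entropy $O(1/\varepsilon)$ (Birman and Solomjak 1967). The increments of $W_n$ have standard deviation at most $C\|\psi-\tilde\psi\|_\infty$. So $W_n$ is tight on each ball. The same bound gives the continuous version of $W$.

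Fix $\phi,\tilde\phi\in H_0^1$, and displace $\mathbf t^*$ by $\phi$ and by $\tilde\phi$ local spacings. By Lemma A.6, around all but $o(k)$ knots the two sequences are close to translates of one lattice. By (A.10) and Lemma A.4(c), the empirical inner product of their residuals, divided by $\mathcal E_k$, tends to $\int\kappa(\phi-\tilde\phi)$. For $\theta>0$, it follows that $W_n$ converges to
$$W_\theta(\psi)=\{W(\theta\psi)-W(0)\}/\theta .$$

For $\theta=0$, replace $\theta_n$ by a small fixed $\vartheta$ in the definition of $W_n$. By Lemma A.4(c) with $p=2$, this changes $W_n(\psi)$ by $O(\vartheta+\theta_n)$ in root mean square. Letting $n\to\infty$ and then $\vartheta\to0$ shows that $W_n$ converges to
$$W_0(\psi)=\{-\kappa''(0)\}^{1/2}\int\psi\,dB,\qquad -\kappa''(0)=\frac{4\pi^2\zeta(2m-2)}{\zeta(2m)}.$$

*The limiting problem.* Put $\mathbb L=I+2W_\theta$. The expected supremum of $|W_\theta|$ on the ball of radius $A$ is at most $CA$. By the Borel–Cantelli lemma, this supremum is $o(A^2)$ almost surely. Since $I$ is lower semicontinuous, $\mathbb L$ has a minimizer. For $\theta=0$ the problem is strictly convex, and its Euler equation gives the process in (a), up to the sign of $B$.

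For $\theta>0$ we use a variant of the uniqueness argument of Kim and Pollard (1990). Fix $\phi_0$, and write $W(\phi)$ as $W(\phi_0)\int\kappa(\phi-\phi_0)$ plus a process independent of $W(\phi_0)$. Given that process, the minimum of (4) is concave in $W(\phi_0)$, and hence almost surely differentiable there. All minimizers then share the same value of $\int\kappa(\phi-\phi_0)$.

This holds simultaneously for a countable dense set of $\phi_0$, and by continuity for all $\phi_0$. Two minimizers therefore satisfy $\int\kappa(\phi-\tilde\phi)=1$. Their difference is continuous, integer valued, and zero at $0$, so they coincide.

*Convergence of the minimizers.* Pass to an almost sure representation of the convergence of $W_n$ on all balls. By Lemma A.7 and (A.13), any uniform limit $\psi$ of $\psi_{\hat{\mathbf t}}$ within a ball satisfies $\mathbb L(\psi)\le\mathbb L(\tilde\psi)$ for all smooth $\tilde\psi$. By density, $\psi$ is the minimizer of $\mathbb L$. Together with (A.14), this proves the theorem. ∎

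### Proof of Theorem 3

Here $\eta\to0$, and $\ell=\eta^{-2/3}$ satisfies $\ell\to\infty$ and $\ell/k\to0$. Define
$$X_\delta=\sup_{|d|_\infty\le\delta}\big\{\mathcal E_k-\mathcal E(\mathbf t^*+d)-2\eta\,\xi(r^n_{\mathbf t^*+d}-r^n_{\mathbf t^*})\big\}.$$
For small $\delta$, Lemma A.8(b) shows that the largest reduction of $\mathcal R$ over $|d|_\infty\le\delta$ is $X_\delta+o_P(\eta^{4/3}k)$.

At $\mathbf t^*$, (A.7) gives
$$\|Dr[v]\|^2=\sum_{i,j} a_iv_iS_{ij}a_jv_j\ge c|v|^2,$$
because $a_i\ge c$ and $\mathbf S^{-1}$ is bounded. By Lemma A.4(c), there is a $\delta_2\le\delta_0/2$ such that, on $|d|_\infty\le\delta_2$, the empirical distance between residuals is comparable to $|d-\tilde d|$. By (A.9) and the Sudakov–Fernique inequality, for $\delta\le\delta_2$,
$$\mathrm E\sup_{|d|_\infty\le\delta}\{c\eta Z'd-C|\Delta d|^2\}\le \mathrm EX_\delta\le\mathrm E\sup_{|d|_\infty\le\delta}\{C\eta Z'd-c|\Delta d|^2\}.$$

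For the upper bound, sum by parts within blocks of length about $l=\delta^{2/3}\ell$. The block totals contribute at most $C\eta\delta k/\sqrt l$. Completing the square in $\Delta d$ bounds the rest by $C\eta^2kl$. Hence $\mathrm EX_\delta\le C\delta^{2/3}\eta^{4/3}k$.

For the lower bound, place a tent of height $\delta_3\le\delta_2$ on each block of length about $\ell$. Give each tent the sign of its inner product with $Z$. Then
$$\mathrm EX_{\delta_2}\ge(c\delta_3-C\delta_3^2)\,\eta^{4/3}k\ge c_2\,\eta^{4/3}k$$
for a suitable fixed $\delta_3$.

By Gaussian concentration, both suprema have standard deviation $O(\eta\sqrt k)$. This is $o(\eta^{4/3}k)$, because $\theta_n\to\infty$. Choose $\delta$ with $C\delta^{2/3}<c_2/2$. With probability tending to 1, some sequence then has smaller RSS than every sequence with $|d|_\infty\le\delta$. ∎

### Proof of Theorem 4

*Step 1: A stable regular sequence is near $\mathbf t^*$.* Work on the event that Lemma A.8(a) holds and $Y\le C(k+\log n)^{1/2}$. It has probability at least $1-2n^{-2}$.

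Let $\mathbf t\in\mathcal U(\Lambda)$ be stable. Deleting $t_i$ costs at most $Ca_i^2$. By (A.2), reinserting it suitably in $(t_{i-1},t_{i+1})$ gains at least $c$. Since $\mathcal R-\mathcal E=o(1)$ for both sequences, stability forces $|a_i|\ge c$.

Stability also gives $\nabla\mathcal R(\mathbf t)=0$. By Lemma A.8(b),
$$|\nabla\mathcal E(\mathbf t)|\le C(\eta Y+\eta^2Y^2)=o(1/k).$$
Hence $|g|_\infty=o(1/k)$, and Lemma A.5(b) applies at $\mathbf t$. By Lemma A.4(b), for $|\Delta v|$ below a fixed constant,
$$\mathcal E(\mathbf t+v)-\mathcal E(\mathbf t)\ge c|\Delta v|^2-o(1)|\Delta v| .$$
So $\mathcal E$ has a local minimum at some $\mathbf t+v$ with $|\Delta v|=o(1)$. Its coefficients $a_i$ are nonzero by Lemma A.4(b), so it has $g=0$. By Lemma A.3(a), it is $\mathbf t^*$. Therefore
$$|\Delta(\mathbf t-\mathbf t^*)|=o(1),\qquad \mathcal E(\mathbf t)-\mathcal E_k=o(1).\tag{A.15}$$
This step needs only that the number of knots exceed a constant $k_1$. By a union bound, (A.15) holds simultaneously and uniformly for all numbers of knots from $k_1$ to $k$.

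*Step 2: Further localization.* Put $A(d)=\sqrt k|\Delta d|$, so that $|d|_\infty\le CA(d)$ and $|d|\le C\sqrt kA(d)$. On the set where $|\Delta d|\le\delta_0$ and $A(d)\le A$, with $A\ge1$, consider
$$X(d)=\xi(Dr^n_{\mathbf t^*+d}[d]).$$
By Lemma A.4(c), its increments have standard deviation at most $CA|d-\tilde d|$, and its variance is at most $CA^2k$. By (A.12), its expected supremum is at most $CA^2\sqrt k$. Gaussian concentration gives, for large $M$,
$$\Pr(\sup|X|>MA^2\sqrt k)\le 2e^{-cM^2A^2}.$$
Summing over dyadic $A$ shows that $|X(d)|\le O_P(\sqrt k)A(d)^2$ uniformly for $A(d)\ge1$. For these $d$, (A.9) and Lemma A.8(b) give
$$D\mathcal R(\mathbf t^*+d)[d]\ge\{c-O_P(\theta_n)\}\,A(d)^2/k .$$
This is positive with probability tending to 1. By (A.15), every stable sequence in $\mathcal U(\Lambda)$ then has $A(d)<1$.

*Step 3: Convexity.* On $A(d)\le1$ and $A(v)\le1$, consider $\xi(D^2r^n_{\mathbf t^*+d}[v,v])$. By Lemma A.4(c), its increments have standard deviation at most $C(|d-\tilde d|+|v-\tilde v|)$. By (A.12), its supremum in absolute value is $O_P(\sqrt k)$. Hence, for $A(v)=1$,
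$$D^2\mathcal R(\mathbf t^*+d)[v,v]\ge c/k-O_P(\eta\sqrt k)-O_P(\eta^2k^2)=\{c-O_P(\theta_n)\}/k .$$
With probability tending to 1, $\mathcal R$ is therefore strictly convex on $\{A(d)\le1\}$. So $\mathcal U(\Lambda)$ contains at most one stable sequence. Global minimizers are stable. By the proof of Theorem 2, they exist and lie in $\mathcal U(\Lambda_0)$. This proves (a).

*Step 4: The scheme.* At the stage with $p$ knots, use the scaling for $p$ knots. Suppose that the preceding sequence has error $\mathcal E_{p-1}+o(1)$. This holds initially by Lemma A.8(a).

Some addition lowers $\mathcal E$ by at least $3c_0$. By Lemma A.8(a), every sequence whose RSS is no larger than after that addition has $\mathcal E\le\mathcal E_{p-1}-c_0$. By Lemma A.3(b), these sequences form a compact subset of $\mathcal U(\Lambda_0)$. Thus the addition and relocation steps are well defined and return a stable regular sequence.

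By (A.15), this sequence has error $\mathcal E_p+o(1)$, with a bound that does not depend on the earlier stages. The induction therefore continues to $p=k$, where (a) applies. ∎

### Proof of Theorem 5

Let $\mathbb A(\phi)=I(\phi)+2\theta\{W(\phi)-W(0)\}$. For $M>0$ and $\varepsilon<1/4$, put
$$V_0(\phi)=\frac M{2\varepsilon}\int_{1/2-\varepsilon}^{1/2+\varepsilon}(1-\cos2\pi\phi).$$
Consider the event
$$|2\theta\{W(\phi)-W(0)\}-V_0(\phi)|\le C_1+\|\phi'\|^2\qquad\text{for all }\phi\in H_0^1.\tag{A.16}$$
With $V_0$ omitted, it has positive probability for some $C_1$, by the growth bound in the proof of Theorem 2. In (3), adding $V_0$ amounts to adding a bounded drift to $B_1$. By the Cameron–Martin theorem, (A.16) has positive probability for the same $C_1$ and every $M$ and $\varepsilon$.

Let $\phi_1\in H_0^1$ be smooth and equal to 1 on $[1/4,3/4]$. On (A.16), we have $\mathbb A(j\phi_1)\le C_2$ for $j=0,\dots,J$. Also, $\mathbb A(\phi)\le C_2+1$ implies $\|\phi'\|^2+V_0(\phi)\le C_3$. Neither constant depends on $M$ or $\varepsilon$.

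Choose $\varepsilon\le1/(64C_3)$ and $M>C_3/\{1-\cos(\pi/4)\}$. Any $\phi$ with $\mathbb A(\phi)\le C_2+1$ then stays within $1/8$ of $\phi(1/2)$ on the range of integration. It follows that $\phi(1/2)$ is at distance less than $1/4$ from an integer.

Now use the almost sure representation from the proof of Theorem 2, and consider
$$\mathcal K_n=\{\mathbf t:\ \theta_n^2\,\mathbb L_n(\mathbf t)\le C_2+1\}.$$
By (A.14), outside an event of arbitrarily small probability, $\mathcal K_n$ is a compact subset of $\mathcal U(\Lambda_0)$ on which $\|\phi_{\mathbf t}'\|$ is at most a fixed constant. Suppose that this holds together with (A.16), and that $n$ is large. Then Lemma A.7 and (A.13) show that every $\mathbf t\in\mathcal K_n$ has $\phi_{\mathbf t}(1/2)$ within $1/4$ of an integer, and that each of $0,\dots,J$ occurs.

Split $\mathcal K_n$ into compact pieces according to this integer, and minimize RSS on each piece. A move of one knot that lowers RSS stays in $\mathcal K_n$. Two polygons with bounded $\|\phi'\|$ that differ at only one vertex are within $O(k^{-1/2})$ of each other. The move would therefore stay in the same piece, which is impossible at its minimizer. So each of these minimizers is stable.

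All global minimizers converge to the unique minimizer of $\mathbb A$, so for large $n$ they lie in a single piece. The other pieces provide at least $J$ stable sequences that do not minimize RSS. ∎
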